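# Almost sure convergence of the inexact PAM with decaying step sizes for constrained low-tubal-rank tensor recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. remove mixed noise from hyperspectral images by proximal alternating minimization (PAM) under a tubal rank bound $r$ and a sparsity constraint. They prove convergence to a critical point when every truncated t-SVD is exact. Their faster inexact PAM, based on bilateral random projections, has only a one-step error bound. We extend the convergence theorem to this algorithm, using a fresh Gaussian sketch with exactly $r$ columns at each iteration and step sizes proportional to $t^{-\gamma}$. For every data tensor, almost surely: (1) if $3/4<\gamma\le1$, the whole sequence converges to a critical point; (2) if $1/2<\gamma\le1$, the objective converges, the increments vanish, and every cluster point is critical. The threshold in (2) is sharp: for $0\le\gamma\le1/2$, including constant step sizes, its conclusion fails almost surely on a nonempty open set of data. We also show that the expected squared Frobenius error of the inexact t-SVD is at most $1+\sqrt{2\pi r}$ times the optimum, and that the order $\sqrt r$ is optimal. The guarantees need no spectral gap, incoherence or oversampling.

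**Keywords:** Tubal rank; Proximal alternating minimization; Bilateral random projections; Almost sure convergence

## 1. Introduction

A hyperspectral image is usually corrupted both by dense noise and by sparse defects such as impulses and stripes. The clean image is highly redundant, which can be expressed by a small tubal rank in the tensor singular value decomposition (t-SVD) [2]. Denoising then amounts to splitting the data into a low-tubal-rank part, a sparse part and a residual.

Under incoherence assumptions, convex [5] and non-convex [6] methods recover such a splitting. For arbitrary data, the Kurdyka–Łojasiewicz framework [7] gives convergence of descent methods to critical points. Recently, Lyu et al. [8] studied a related matrix model. They characterize cluster points under non-degeneracy and spectral gap conditions, and prove local linear convergence under an additional contraction condition. Their analysis uses exact SVDs.

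Randomized low-rank approximation [4,12,13] is much cheaper, and has been used inside alternating methods since GoDec [3]. Existing theories for inexact steps require sufficient decrease at each iteration [7,9], summable subproblem errors [10], or a start near a suitably regular intersection point of the constraint sets [11].

### 1.1. Problems and motivations

For $X\in\mathbb R^{n_1\times n_2\times n_3}$, Zhao et al. [1] consider the constrained tubal rank and sparsity decomposition (CTSD)

$$\min_{L\in\mathcal C,\ S\in\mathcal D}F(L,S)=\tfrac12\|X-L-S\|_F^2,$$

where $\mathcal C=\{L:\operatorname{rank}_t L\le r\}$ and $\mathcal D=\{S:\|S\|_0\le q,\ \|S\|_\infty\le c\}$. They prove that the exact PAM converges to a critical point [1, Theorem 2]. Their inexact PAM reduces the cost of the low-rank step in the Fourier domain from $O(\min(n_1,n_2)n_1n_2n_3)$ to $O(rn_1n_2n_3)$. Two questions remain.

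(1) *Convergence.* Does the inexact PAM also reach a critical point? Its objective is not monotone, its errors are heavy-tailed, and its iterates may approach rank-deficient tensors, where $\mathcal C$ is singular.

(2) *Accuracy.* How large is the mean error of one inexact t-SVD? The bound in [1, Theorem 3] generally has infinite expectation. The standard expectation bounds [12,13] use at least $r+2$ sketch columns.

### 1.2. Contributions

- With step sizes proportional to $t^{-\gamma}$ and $3/4<\gamma\le1$, the conclusion of [1, Theorem 2] holds almost surely for the inexact PAM, for every $X$. Cluster points are critical throughout $1/2<\gamma\le1$ (Theorem 2). No warm start or descent test is added.
- For $0\le\gamma\le1/2$, convergence to a critical point fails almost surely on a nonempty open set of data (Theorem 3). Thus the decay cannot be dropped.
- We bound the mean squared error of the inexact t-SVD without oversampling, with the optimal order in $r$ (Theorem 1).

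The main tool is a smooth shrinkage of the iterate that hardly changes under the random projection. It turns the algorithm into a perturbed descent method, even near rank-deficient tensors. The final summation arguments follow ideas from stochastic approximation [14–16].

### 1.3. Paper organization

Section 2 fixes notation. Section 3 proves the accuracy and convergence theorems. Section 4 treats slowly decaying and constant step sizes, and Section 5 concludes.

## 2. Notations and preliminaries

Let $n=\min(n_1,n_2)$ and $1\le r<n$. The *slices* $\bar Y^{(k)}$ of a tensor $Y$ are its frontal slices after the Fourier transform along the third mode. The t-product, written as juxtaposition, and the adjoint $Y^H$ act slice by slice. The tubal rank is the largest slice rank, and the spectral norm $\|Y\|$ is the largest slice spectral norm. Also,

$$\langle Y,Z\rangle=n_3^{-1}\sum_k\operatorname{Re}\operatorname{tr}\big((\bar Y^{(k)})^H\bar Z^{(k)}\big).$$

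Slices of a real tensor come in conjugate pairs, and the first slice is real. We choose singular vectors measurably and consistently with this symmetry. The truncated t-SVD $Y_r$ keeps the $r$ largest singular values of each slice.

**Definition 1.** A pair $(L,S)\in\mathcal C\times\mathcal D$ is *critical* if $R=X-L-S$ belongs to both limiting normal cones $N_{\mathcal C}(L)$ and $N_{\mathcal D}(S)$. This is the notion used in [1,7].

**Lemma 1** (cf. [17]). *For $L\in\mathcal C$, we have $R\in N_{\mathcal C}(L)$ if and only if $L^HR=0$, $RL^H=0$, and every slice of $R$ has rank at most $n-r$.*

**Proof.** It suffices to treat one slice. At a matrix of rank $r$, the regular normals are the solutions of the two equations, and they have rank at most $n-r$. At a matrix of lower rank, the only regular normal is zero. Taking limits proves necessity. Conversely, choose $E$ of rank $r-\operatorname{rank}L$ whose row and column spaces are orthogonal to those of $L$ and $R$. Then $R$ is a regular normal at $L+\epsilon E$ for every $\epsilon>0$. ∎

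**Definition 2** (Inexact t-SVD). Let $A\in\mathbb R^{n_2\times r\times n_3}$ have independent $N(0,1)$ entries. In each slice, let $P$ be the orthogonal projector onto the range of $Y^HYA$. Set $Y_{\rm BRP}=YP$.

This is the bilateral random projection of [4], in the projector form analyzed in [1, Eqs. (40)–(41)].

We use two classical facts.

- A real polynomial $p$ has finitely many critical values [19]. If $\mathcal V$ is a nonempty finite set containing them, then on each compact set $\operatorname{dist}(p,\mathcal V)^\theta\le C\|\nabla p\|$ for some $\theta\in[1/2,1)$. This is the Łojasiewicz inequality [18] combined with compactness.
- Adapted events occur infinitely often, almost surely, on the set where the sum of their conditional probabilities diverges. This is the conditional Borel–Cantelli lemma [21].

## 3. Inexact PAM for CTSD

### 3.1. Inexact t-SVD and its accuracy analysis

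**Theorem 1.** *For every tensor $Y$ and every $k$,*

$$\mathbb E\|\bar Y_r^{(k)}-\bar Y_{\rm BRP}^{(k)}\|^2\le\sqrt{2\pi r}\sum_{i>r}\sigma_i(\bar Y^{(k)})^2,$$

$$\mathbb E\|Y-Y_{\rm BRP}\|_F^2\le(1+\sqrt{2\pi r})\,\|Y-Y_r\|_F^2.$$

*In neither inequality can $\sqrt{2\pi r}$ be replaced by a number smaller than $\sqrt r$.*

To prepare the proof, fix a slice and drop the bar. Write $W=Y^HY=V\operatorname{diag}(w_i)V^H$ with $w_1\ge w_2\ge\cdots$, and let $v_i$ be the columns of $V$. The matrix $\Omega=V^HA/\sqrt{n_3}$ is standard Gaussian, real in self-conjugate slices and complex otherwise. Splitting after index $r$ gives eigenvalue blocks $W_1,W_2$, column blocks $V_1,V_2$ and row blocks $\Omega_1,\Omega_2$. Put

$$\Gamma=\Omega_2\Omega_1^{-1},\qquad \xi=1+\max_{\rm slices}\|\Gamma\|.$$

A row of $\Omega_1^{-1}$ has norm equal to the reciprocal of the distance from one column of $\Omega_1$ to the span of the others. By rotation invariance, each row norm of $\Gamma$ is therefore distributed as $\chi_r/|\omega|$. Here $\chi_r$ is the norm of a standard Gaussian $r$-vector and $\omega$ is an independent standard Gaussian scalar. The law of $\xi$ does not depend on $Y$, and

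$$\mathbb P(\xi>x)\le C/x,\qquad \mathbb P(\xi\le1+x)>0\qquad(x>0).\tag{1}$$

**Remark 1.** The bound in [1, Eq. (47)] is the maximum over slices of $\|W_2\Gamma W_1^{-1/2}\|^2$. Its expectation is infinite whenever the first slice has rank greater than $r$, because $\mathbb E\,\omega^{-2}=\infty$.

**Proof of Theorem 1.** Let $p_j=\|(I-P)v_j\|^2$ and

$$D=\sum_{j\le r}w_jp_j=\|Y_r(I-P)\|_F^2.$$

Then $\|Y-YP\|_F^2\le D+\operatorname{tr}W_2$. Since $\operatorname{tr}P\le r$, we also have $\|(Y-Y_r)P\|_F^2\le w_{r+1}\sum_{j\le r}p_j\le D$. The two terms in $Y_r-YP=Y_r(I-P)-(Y-Y_r)P$ have orthogonal row spaces and orthogonal column spaces. Hence $\|Y_r-YP\|^2\le D$, and it suffices to bound $\mathbb ED$.

With $\omega_i$ the rows of $\Omega$,

$$p_j=\min_x\Big\{|1-w_j\omega_jx|^2+\sum_{i\ne j}w_i^2|\omega_ix|^2\Big\}.$$

Fix $j\le r$ with $w=w_j>0$, and put $m=r-j+1$. The minimum can only increase if we raise $w_{j+1},\dots,w_r$ to $w$ and restrict $x$ to the common kernel of $\omega_1,\dots,\omega_{j-1}$. This gives a problem of the same form, with $m$ Gaussian columns and $m$ leading eigenvalues equal to $w$.

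In the new problem, the sketch has the range of $\binom IG$, where $G=W_2\Gamma/w$. Denote the rows of $G$ by $G_i$. The $m$ leading squared distances are exchangeable, and their sum is

$$\operatorname{tr}\big(I-(I+G^HG)^{-1}\big)=\sum_iG_i(I+G^HG)^{-1}G_i^H\le\sum_i\frac{\|G_i\|^2}{1+\|G_i\|^2}.$$

Consequently,

$$\mathbb E\,w_jp_j\le\frac1m\sum_{i>r}\mathbb E\frac{w\,w_i^2\chi_m^2}{w^2|\omega|^2+w_i^2\chi_m^2}.\tag{2}$$

In the real case, bound the density of $\omega$ by $(2\pi)^{-1/2}$ and integrate. The $i$-th expectation is at most $\sqrt{\pi/2}\,w_i\mathbb E\chi_m$. In the complex case, the fraction is at most $w_i\chi_m/(2|\omega|)$ and $\mathbb E|\omega|^{-1}=\sqrt\pi$, so the same bound holds. Since $\mathbb E\chi_m\le\sqrt m$,

$$\mathbb ED\le\sqrt{\pi/2}\sum_{m=1}^rm^{-1/2}\operatorname{tr}W_2\le\sqrt{2\pi r}\operatorname{tr}W_2.$$

For the lower bound, let only the first slice be nonzero, with $w_1=\dots=w_r=w>1$, $w_{r+1}=1$ and rank $r+1$. Then $Y_r(I-P)$ has rank at most one, so $\|Y_r-YP\|^2=D$. Moreover, $D$ is distributed as $w\chi_r^2/(w^2\omega^2+\chi_r^2)$. Substituting $u=w\omega$ and letting $w\to\infty$ gives

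$$\mathbb ED\to\sqrt{\pi/2}\,\mathbb E\chi_r\ge\sqrt r,$$

where we used $\|x\|_2\ge\|x\|_1/\sqrt r$. Finally, $\|Y-YP\|_F^2=D+p_{r+1}$ and $\mathbb Ep_{r+1}\to1$. ∎

The convergence analysis uses the following pathwise bounds, in the style of [12].

**Lemma 2.** *Let $N=Y(I-P)$. In each slice, $N(YP)^H=0$ and*

$$\max\{\|N\|^2,\|(YP)^HN\|\}\le\|W(I-P)\|\le\xi w_{r+1},\qquad \|N\|_F^2\le\big(1+r(\xi-1)^2\big)\operatorname{tr}W_2.$$

**Proof.** The identity and the first inequality follow from $P(I-P)=0$, $N^HN=(I-P)W(I-P)$ and $(YP)^HN=PW(I-P)$. From $(I-P)WA=0$ we get

$$(I-P)V_1W_1=-(I-P)V_2W_2\Gamma.$$

This proves the second inequality. It also gives $w_jp_j\le w_{r+1}\|\Gamma\|^2$ for $j\le r$, which proves the last. ∎

### 3.2. Inexact PAM and its convergence analysis

**Algorithm 1** (Inexact PAM). Given $\lambda,\mu>0$ and $\gamma\ge0$, set $L^1=S^1=0$. For $t=1,2,\dots$:

1. Put $\lambda_t=\lambda t^{-\gamma}$, $\mu_t=\mu t^{-\gamma}$, $\eta_t=\lambda_t/(1+\lambda_t)$ and $R^t=X-L^t-S^t$.
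2. Put $Y^t=L^t+\eta_tR^t$ and $L^{t+1}=(Y^t)_{\rm BRP}$, using a new independent sketch.
3. Put $S^{t+1}=P_{\mathcal D}\big((S^t+\mu_t(X-L^{t+1}))/(1+\mu_t)\big)$.

Here $P_{\mathcal D}$ keeps the $q$ entries of largest magnitude and clips them to $[-c,c]$, breaking ties in a fixed order. For $\gamma=0$ these are the inexact PAM updates of [1]. Write $z^t=(L^t,S^t)$.

**Theorem 2.** *For every $X$ and all $\lambda,\mu>0$, the following hold almost surely.*

*(a) If $1/2<\gamma\le1$, then $F(z^t)$ converges, $z^{t+1}-z^t\to0$, and every cluster point of $(z^t)$ is critical.*

*(b) If $3/4<\gamma\le1$, then $z^t$ converges to a critical point.*

**Remark 2.** In (a) the cluster set is connected. So the whole sequence also converges whenever one cluster point is an isolated critical point.

We first record some elementary facts. Since $\|YP\|_F\le\|Y\|_F$, the iterates stay in the compact set

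$$\mathcal Z=\{(L,S)\in\mathcal C\times\mathcal D:\|L\|_F\le\|X\|_F+c\sqrt q\}.$$

Up to the end of Lemma 4, constants $C$ depend only on $X,r,q,c$ and the dimensions.

Let $\xi_t$ and $N^t=Y^t-L^{t+1}$ be the quantities of Section 3.1 at iteration $t$. The $\xi_t$ are identically distributed, and each is independent of the past. Since $\sigma_{r+1}(Y^t)\le\eta_t\|R^t\|$ in every slice, Lemma 2 applies with $w_{r+1}\le C\eta_t^2$. In particular,

$$\|N^t\|+\|L^{t+1}-L^t\|\le C\eta_t\sqrt{\xi_t}.\tag{3}$$

The tensor $S^{t+1}$ minimizes $F(L^{t+1},S)+\|S-S^t\|_F^2/(2\mu_t)$ over $\mathcal D$. With $D^t=(S^{t+1}-S^t)/\mu_t$, this gives

$$F(z^{t+1})\le F(L^{t+1},S^t)-\tfrac{\mu_t}2\|D^t\|_F^2,\qquad \|D^t\|_F\le C,\qquad R^{t+1}-D^t\in N_{\mathcal D}(S^{t+1}).\tag{4}$$

Moreover, $R^{t+1}=D^t$ at every entry where $0<|S^{t+1}|<c$.

For $h>0$, define the shrinkage

$$\Theta_h(L)=L-h^2L(L^HL+h^2I)^{-1}.$$

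The subtracted term is a multiple of the gradient of the log-determinant rank surrogate [20]. We use it only in the analysis. Let $H_h(L)$ be the derivative of $\Theta_h$ at $L$, and put $Q_h(L,R)=\langle R,H_h(L)R\rangle$.

**Lemma 3.**

*(i) $\|\Theta_h(L)-L\|\le h$ and $\|\Theta_h(L)-\Theta_{h'}(L)\|\le|h-h'|$.*

*(ii) $H_h(L)$ is self-adjoint and positive semidefinite, has norm at most $C$, and is $(C/h)$-Lipschitz in $L$.*

*(iii) If $(L,S)\in\mathcal Z$ and $h\le1$, then $\|L^HR\|_F^2+\|RL^H\|_F^2\le CQ_h(L,R)$. In a slice with $\sigma_s(L)\ge h$, let $\Pi_1,\Pi_2$ project onto the orthogonal complements of the $s$ leading left and right singular vectors. Then $\|R-\Pi_1R\Pi_2\|_F^2\le CQ_h(L,R)$ in that slice.*

*(iv) For every $Y$ and every orthogonal projector $P$,*

$$\|\Theta_h(Y)-\Theta_h(YP)\|\le\|Y^HY(I-P)\|/h.$$

**Proof.** Work in one slice. The map $\Theta_h$ replaces each singular value $\sigma$ by $\sigma^3/(\sigma^2+h^2)$, which gives (i). Differentiation yields

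$$H_h(L)R=R-B_1RB_2+B_0R^HB_0,$$

where $B_1=h^2(LL^H+h^2I)^{-1}$, $B_2=h^2(L^HL+h^2I)^{-1}$ and $B_0=hL(L^HL+h^2I)^{-1}$. This operator is self-adjoint. Up to factors of $\mathrm i$, the three matrices are blocks of $h(\mathbf L-\mathrm ihI)^{-1}$, where $\mathbf L$ is the Hermitian dilation of $L$. They therefore have norm at most one and are $(1/h)$-Lipschitz.

Express $R$ in singular bases of $L$, pad the singular values with zeros, and put $b_i=h^2/(\sigma_i^2+h^2)$. The diagonal entries of $B_0$ are $\sqrt{b_i(1-b_i)}$. The arithmetic–geometric mean inequality gives

$$\begin{aligned}\operatorname{Re}\operatorname{tr}\big(R^HH_h(L)R\big)&\ge\sum_{i,j}\Big(1-b_ib_j-\sqrt{b_i(1-b_i)b_j(1-b_j)}\Big)|R_{ij}|^2\\&\ge\frac12\sum_{i,j}\Big(\frac{\sigma_i^2}{\sigma_i^2+h^2}+\frac{\sigma_j^2}{\sigma_j^2+h^2}\Big)|R_{ij}|^2.\end{aligned}$$

This completes (ii) and proves (iii).

For (iv), let $W=Y^HY$ and $B=Y(W+h^2I)^{-1}$, so that $\|B\|\le1/(2h)$. Direct calculation gives

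$$\Theta_h(Y)(I-P)=BW(I-P),$$

$$\Theta_h(Y)P-\Theta_h(YP)=B(I-P)WP\,h^2(PWP+h^2I)^{-1}.$$

Each has norm at most $\|W(I-P)\|/(2h)$. ∎

**Lemma 4.** *Let $0<h\le1$ and $e_t=\eta_t^2/h+\min\{\eta_t^2\xi_t/h,\ \eta_t\sqrt{\xi_t}\}$. Then*

$$\|\Theta_h(L^{t+1})-\Theta_h(L^t)-\eta_tH_h(L^t)R^t\|_F\le Ce_t,\tag{5}$$

$$\begin{aligned}F(\Theta_h(L^{t+1}),S^{t+1})\le{}&F(\Theta_h(L^t),S^t)-\tfrac{\eta_t}2Q_h(L^t,R^t)-\tfrac{\mu_t}4\|D^t\|_F^2\\&+C\big((\eta_t+\mu_t)h^2+e_t\big).\end{aligned}\tag{6}$$

*If $\eta_t\le h$, then*

$$\mathbb Ee_t\le C(\eta_t^2/h)\big(1+\log(h/\eta_t)\big).\tag{7}$$

**Proof.** Write $H=H_h(L^t)$. Lemma 3(ii) gives $\Theta_h(Y^t)=\Theta_h(L^t)+\eta_tHR^t+O(\eta_t^2/h)$. The difference $\Theta_h(L^{t+1})-\Theta_h(Y^t)$ is $O(\eta_t^2\xi_t/h)$ by Lemmas 2 and 3(iv). It is also $O(\eta_t\sqrt{\xi_t})$ by (3), since $\Theta_h$ is Lipschitz. This proves (5).

All the tensors involved are bounded. By (5), the update of $L$ changes $F(\Theta_h(\cdot),S^t)$ by at most

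$$-\eta_t\langle R^t+L^t-\Theta_h(L^t),HR^t\rangle+Ce_t.$$

Since $H$ is bounded and positive semidefinite, $|\langle L^t-\Theta_h(L^t),HR^t\rangle|\le\frac12Q_h(L^t,R^t)+Ch^2$. By (4) and Lemma 3(i), the update of $S$ contributes at most $-\frac{\mu_t}2\|D^t\|_F^2+Ch\mu_t\|D^t\|_F$. Young's inequality gives (6).

Finally, put $x=\eta_t/h$. By (1),

$$\mathbb E\min\{x\xi_t,\sqrt{\xi_t}\}\le\int_0^\infty\min\{1,Cx/u,C/u^2\}\,du\le Cx\big(1+\log(1/x)\big),$$

which proves (7). ∎

Inequality (6) does not control singular values of size $O(\eta_t)$. To obtain the rank condition of Lemma 1, we show that such singular values escape to larger scales near any point violating it.

**Proposition 1.** *Let $0<\gamma\le1$, and suppose that $F(z^t)$ converges almost surely. Then, almost surely, every cluster point is critical.*

**Proof.** *Step 1: averaging over a window.* Let $\delta_t$ be the conditional expectation of $\sup_{u,v\ge t}|F(z^u)-F(z^v)|$ given the past at time $t$. This is a nonnegative supermartingale whose mean tends to zero. Hence $\delta_t\to0$ almost surely. By the Markov property, $\delta_t$ is a function of $(t,z^t)$.

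Fix a path on which $\delta_t\to0$, and a subsequence $z^{t_i}\to z_*=(L_*,S_*)$ with residual $R_*$. For each $i$, restart the algorithm at time $t_i$ from the fixed state $z^{t_i}$. All probabilities below refer to these restarted chains.

Write $\eta=\eta_{t_i}$ and $m_i=\lceil(\sqrt{\delta_{t_i}}+\sqrt\eta)/\eta\rceil$. Then

$$m_i\to\infty,\qquad m_i\eta\to0,\qquad\delta_{t_i}=o(m_i\eta).$$

In particular $m_i=o(t_i)$, so $\eta_t/\eta\to1$ and $\mu_t\asymp\eta$ uniformly for $t_i\le t\le t_i+2m_i$. Let $\tau$ be uniform on $\{t_i,\dots,t_i+m_i-1\}$ and independent of the chain. By (1), (3) and (4), each increment has expected norm $O(\eta)$. Thus $z^{\tau+j}\to z_*$ in probability for each fixed $j\ge0$.

Fix $K\ge2$ and sum (6) over the window with $h=K\eta$. The endpoint terms contribute at most $\delta_{t_i}+CK\eta$ in expectation. Dividing by $m_i\eta$ and using (7), we obtain

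$$\limsup_i\ \mathbb E\big[Q_{K\eta}(L^\tau,R^\tau)+\|D^\tau\|_F^2\big]\le C\,\frac{\log K}K.\tag{8}$$

Let $K\to\infty$. By (4) and the closed graph of the limiting normal cone, $R_*\in N_{\mathcal D}(S_*)$. By Lemma 3(iii), $L_*^HR_*=0$ and $R_*L_*^H=0$.

It remains to prove the rank condition. Suppose that $\rho=\sigma_{n-r+1}(R_*)>0$ in some slice. From now on, we work with the matrices of that slice.

*Step 2: isolating the small singular values.* Put $x_j(t)=\sigma_j(L^t)/\eta$, with $x_0=\infty$ and $x_{r+1}=0$. Along a subsequence, $(x_1(\tau),\dots,x_r(\tau))$ converges in law to a random vector $x^*\in[0,\infty]^r$. There are $s\in\{0,\dots,r\}$ and $K_0<\infty$ such that

$$\alpha=\mathbb P(x_s^*=\infty,\ x_{s+1}^*<K_0)>0.$$

Choose $K_i\to\infty$ so slowly that the events

$$E_i=\{x_s(\tau)>K_i,\ x_{s+1}(\tau)<K_0\},\qquad E_i'=\{x_{s+1}(\tau)>K_i\}$$

satisfy $\liminf\mathbb P(E_i)\ge\alpha$ and $\liminf\mathbb P(E_i')\ge\mathbb P(x^*_{s+1}=\infty)$.

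Condition on $E_i$. The symbols $o_p,O_p$ refer to $i\to\infty$ with $j$ fixed. Inequalities in Steps 2–4 hold with probability tending to one on each fixed range of $j$, with constants independent of that range.

Let $\Pi_1,\Pi_2$ be the projectors of Lemma 3(iii) for the $s$ leading singular vectors of $L^\tau$. That lemma and (8) give $R_*=\Pi_1R_*\Pi_2+o_p(1)$. Since $\rho>0$, this forces $s<r$. Define

$$M_j=\Pi_1L^{\tau+j}\Pi_2/\eta,\qquad N_j=N^{\tau+j}/\eta,\qquad\zeta_j=\xi_{\tau+j}.$$

The $\zeta_j$, $j\ge0$, remain independent copies of $\xi$ under the conditioning.

We have $L^{\tau+j}-L^\tau=O_p(\eta)$. By Lemma 2, both $(L^\tau)^HN^{\tau+j}$ and $N^{\tau+j}(L^\tau)^H$ are then $O_p(\eta^2)$. Since $\sigma_s(L^\tau)>K_i\eta$, both $(I-\Pi_1)N_j$ and $N_j(I-\Pi_2)$ are $o_p(1)$. The off-diagonal blocks of $L^{\tau+j+1}/\eta$ are $O_p(1)$. Using Lemma 2 again, we find

$$\begin{gathered}M_{j+1}+N_j=M_j+R_*+o_p(1),\qquad N_jM_{j+1}^H=o_p(1),\\ \|N_j\|^2+\|M_{j+1}^HN_j\|\le C\zeta_j.\end{gathered}\tag{9}$$

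*Step 3: approximate convexity.* Let $|Z|=\|ZZ^H\|_F^{1/2}$ be the Schatten 4-norm. Take $Z=M_{j+1}+B$ with $B\in\{0,R_*\}$. By (9), $\|Z^HN_j\|\le C\zeta_j$ and

$$(Z+N_j)(Z+N_j)^H=ZZ^H+BN_j^H+N_jB^H+N_jN_j^H+o_p(1).$$

Taking squared Frobenius norms gives $\big||Z+N_j|^4-|Z|^4\big|\le C(\zeta_j|Z|+\zeta_j^2)$.

Put $f_j=|M_j|$ and $d_j=|M_j+R_*|-|M_j|$. Use (9) and the inequality $|a-b|\le|a^4-b^4|/\max(a,b)^3$. Whenever $f_j$ exceeds a fixed constant,

$$\big||M_{j+1}+B|-|M_j+R_*+B|\big|\le\nu_j:=C\big(\zeta_j/f_j^2+\zeta_j^2/f_j^3\big).$$

Convexity of the norm gives $|M_j+2R_*|-|M_j+R_*|\ge d_j$. Hence

$$|f_{j+1}-f_j-d_j|\le\nu_j,\qquad d_{j+1}\ge d_j-2\nu_j.\tag{10}$$

*Step 4: escape with positive probability.* For small $\epsilon_0,\epsilon_1>0$ and a large integer $J$, chosen in this order, consider the event

$$\zeta_j\le1+\epsilon_0\quad(0\le j<J),\qquad\sum_{j\ge J}\zeta_jj^{-3/2}\le\epsilon_1.\tag{11}$$

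The series converges almost surely, since its $3/4$-th power has finite mean by (1). So for large $J$ this event has a probability $\beta>0$ that does not depend on $i$. We show that $f_j$ grows linearly on it.

For any $L$ of rank at most $r$ and any $a>0$,

$$\sum_{l>r}\sigma_l(L+aR)^2\le a^2\big(\|R\|_F^2-\sigma_{n-r+1}(R)^2\big).$$

Indeed, if $n=n_2$, compare with $(L+aR)P_0$, where $P_0$ is a rank-$r$ orthogonal projector with $LP_0=L$. The Courant–Fischer theorem gives $\|RP_0\|\ge\sigma_{n-r+1}(R)$. If $n=n_1$, project on the left instead.

For small $\epsilon_0$, Lemma 2 now gives $\|N_j\|_F^2\le\|R_*\|_F^2-\rho^2/2$ for $j<J$. Thus $\operatorname{Re}\operatorname{tr}(R_*^H(R_*-N_j))\ge\rho^2/4$. Sum the first relation in (9) and use $\|M_0\|<K_0$. There is $\kappa>0$, independent of $J$, such that for large $J$,

$$4\kappa j\le f_j\le Cj\qquad(\sqrt J\le j\le J).$$

The errors $\nu_j$ with $\sqrt J\le j<J$ therefore sum to $O(J^{-1/2})$. By (10), each increment $f_{j+1}-f_j$ in this range is at most $d_J+CJ^{-1/2}$. These increments sum to at least $4\kappa J-C\sqrt J$. Hence $d_J\ge3\kappa$ for large $J$.

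For $j\ge J$, as long as $f_j\ge\kappa j$, the accumulated error is at most $C_\kappa(\epsilon_1+\epsilon_1^2)$ by (11). Choose $\epsilon_1$ to make this at most $\kappa/2$. Then (10) gives $d_j\ge2\kappa$ and $f_{j+1}\ge f_j+\kappa$. By induction, $f_T\ge\kappa T$ for each fixed $T\ge J$.

*Step 5: contradiction.* In the singular bases of $L^\tau$, the leading $s\times s$ block of $L^{\tau+T}/\eta$ has inverse $o_p(1)$, and the other blocks are $O_p(1)$. Block elimination uses multipliers $I+o_p(1)$ and leaves the Schur complement $M_T+o_p(1)$. Thus, on (11),

$$x_{s+1}(\tau+T)=\|M_T\|+o_p(1)\ge\kappa'T$$

with probability tending to one, where $\kappa'>0$ does not depend on $T$.

Now remove the conditioning. On $E_i'$, which is disjoint from $E_i$ for large $i$, we have $x_{s+1}(\tau+T)\ge K_i-O_p(1)$. The laws of $x_{s+1}(\tau+T)$ and $x_{s+1}(\tau)$ differ by at most $T/m_i\to0$ in total variation. The portmanteau theorem gives

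$$\mathbb P(x_{s+1}^*\ge\kappa'T)\ge\mathbb P(x_{s+1}^*=\infty)+\alpha\beta.$$

Letting $T\to\infty$ contradicts $\alpha\beta>0$. So the rank condition holds, and $z_*$ is critical by Lemma 1. ∎

**Proof of Theorem 2.** Constants may now also depend on $\lambda,\mu,\gamma$. Put

$$h_t=t^{1/2-\gamma},\qquad\varepsilon_t=t^{-\gamma-1/2}\xi_t,\qquad\tilde L^t=\Theta_{h_t}(L^t),$$

$$\tilde F_t=F(\tilde L^t,S^t),\qquad g_t^2=Q_{h_t}(L^t,R^t)+\|D^t\|_F^2.$$

Firstly, we bound the errors. For $a>1$, choose $p\in(1/a,1)$. By (1), $\mathbb E(\sum_tt^{-a}\xi_t)^p\le\sum_tt^{-ap}\,\mathbb E\xi^p<\infty$. Hence, almost surely,

$$\sum_{u\ge t}\varepsilon_u=O(t^{-b})\qquad\text{for every }0<b<\gamma-\tfrac12.\tag{12}$$

Since $t^{-\gamma}\sqrt{\xi_t}=\sqrt{h_t\varepsilon_t}$, (3) and (4) give $\|z^{t+1}-z^t\|_F\le C(h_t+\varepsilon_t)\to0$. With $h=h_t$ in Lemma 4, we have $e_t+|h_t-h_{t+1}|\le C\varepsilon_t$. Lemmas 3 and 4 then give, for some $c_0>0$,

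$$\tilde F_{t+1}\le\tilde F_t-c_0t^{-\gamma}g_t^2+Ct^{-\gamma}h_t^2+C\varepsilon_t,\tag{13}$$

$$\|\tilde L^{t+1}-\tilde L^t\|_F+\|S^{t+1}-S^t\|_F\le C(t^{-\gamma}g_t+\varepsilon_t).\tag{14}$$

Secondly, we find a finite set $\mathcal V$ and $\theta\in[1/2,1)$ such that

$$\operatorname{dist}(\tilde F_t,\mathcal V)\le C\big(h_t+\hat g_t^{1/\theta}\big),\qquad\hat g_t=g_t+h_t+\varepsilon_t.\tag{15}$$

As $\tilde F_t$ is bounded, we may assume $\hat g_t\le1$. Let $\Lambda$ be the set of entries where $0<|S^{t+1}|<c$. For real tensors $U,V$ of sizes $n_1\times r\times n_3$ and $n_2\times r\times n_3$, define

$$p_t(U,V)=\tfrac12\|(X-UV^H-S^{t+1})_{\Lambda^c}\|_F^2.$$

Outside $\Lambda$, the entries of $S^{t+1}$ lie in $\{0,\pm c\}$. So only finitely many polynomials $p_t$ can occur. Let $\mathcal V$ be the set of all their critical values.

Delete the singular values of $L^t$ below $h_t$. Factor the result as $UV^H$, giving each factor the square roots of the remaining singular values. These factors are uniformly bounded, and Lemma 3(iii) gives $\|U^HR^t\|_F+\|R^tV\|_F\le Cg_t$.

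The residual $\hat R=X-UV^H-S^{t+1}$ is within $C(h_t+\varepsilon_t)$ of both $R^t$ and $R^{t+1}$. Since $R^{t+1}=D^t$ on $\Lambda$, we get $\|\hat R_\Lambda\|_F\le C\hat g_t$. Therefore

$$\|\nabla p_t(U,V)\|\le C\hat g_t,\qquad|\tilde F_t-p_t(U,V)|\le C(h_t+\hat g_t^2).$$

The Łojasiewicz inequality for the finitely many polynomials proves (15).

Thirdly, we prove (a). By (13), the bounded sequence $\Psi_t=\tilde F_t+C\sum_{u\ge t}\varepsilon_u$ satisfies

$$\Psi_{t+1}-\Psi_t\le t^{-\gamma}(Ch_t^2-c_0g_t^2).$$

Take a nondegenerate compact interval disjoint from $\mathcal V$. If $t$ is large and $\Psi_t$ lies in this interval, then (15) bounds $g_t$ away from zero, so $\Psi_{t+1}\le\Psi_t$. The upward increments tend to zero, so the interval is crossed upward only finitely often. Since $\mathcal V$ is finite, $\Psi_t$ converges. Thus $\tilde F_t$ and $F(z^t)=\tilde F_t+O(h_t)$ converge to a common limit $F_\infty$. Proposition 1 completes (a).

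Finally, let $\gamma>3/4$, and allow constants to depend on the path. Now $t^{-\gamma}h_t^2\le\varepsilon_t$. For a suitable $C$, the sequence $\Phi_t=\tilde F_t-F_\infty+C\sum_{u\ge t}\varepsilon_u$ decreases to zero and satisfies

$$\Phi_t-\Phi_{t+1}\ge c_0t^{-\gamma}g_t^2.$$

Since $\sum_tt^{-\gamma}=\infty$, we have $\liminf g_t=0$, and (15) gives $F_\infty\in\mathcal V$.

Choose $b$ with $1-\gamma<b<\gamma-1/2$. Increase $\theta<1$, which preserves (15), until $b\theta>1-\gamma$. By (12) and (15), $\Phi_t^\theta\le C(g_t+t^{-b\theta})$ for large $t$. If $g_t\ge t^{-b\theta}$, concavity yields

$$\Phi_t^{1-\theta}-\Phi_{t+1}^{1-\theta}\ge(1-\theta)\Phi_t^{-\theta}(\Phi_t-\Phi_{t+1})\ge C^{-1}t^{-\gamma}g_t.$$

Otherwise $t^{-\gamma}g_t\le t^{-\gamma-b\theta}$, which is summable. Hence $\sum_tt^{-\gamma}g_t<\infty$. By (12) and (14), $(\tilde L^t,S^t)$ converges. Since $\|\tilde L^t-L^t\|\le h_t\to0$, so does $z^t$. The limit is critical by (a). ∎

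## 4. Discussion

**The influence of $\gamma$.** Call a critical point *noisy* if the first slice of $L$ has rank $r$ and the first slice of the residual is nonzero. Every local minimizer with a nonzero residual in the first slice is of this kind, since otherwise a small rank-one change would decrease $F$.

**Theorem 3.** *Let $0\le\gamma\le1/2$. For every $X$ and all $\lambda,\mu>0$, the following event has probability zero: $L^{t+1}-L^t\to0$ and every cluster point of $(z^t)$ is a noisy critical point.*

*If $\sigma_n(\bar X^{(1)})>cq$, every critical point is noisy. For such data, the conclusions of Theorem 2(a) and 2(b) both fail almost surely.*

**Proof.** Work in the first slice, which is real, and consider a path in the stated event. By the conditional Borel–Cantelli lemma, it suffices to find a rational $\epsilon>0$ such that the conditional probabilities of $\|L^{t+1}-L^t\|>\epsilon$ have an infinite sum.

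Firstly, let $\gamma>0$. Along any convergent subsequence, $\sigma_r(Y^t)\to\sigma_r(L_*)>0$. Block elimination in the singular bases of $L^t$ also gives $\sigma_{r+1}(Y^t)/\eta_t\to\|R_*\|>0$. By compactness, there is $a>0$ such that the eigenvalues of $W=(Y^t)^HY^t$ satisfy $w_r\ge a$ and $w_{r+1}\ge a\eta_t^2$ for all large $t$.

Let $y\in\mathbb R^{r+1}$ span the left kernel of the first $r+1$ rows of $\Omega$. Its direction is uniformly distributed. The unit vector $x$ proportional to $\sum_{j\le r+1}(y_j/w_j)v_j$ satisfies $Px=0$. The event $|y_{r+1}|/w_{r+1}\le|y_r|/w_r$ has conditional probability

$$\frac2\pi\arctan\frac{w_{r+1}}{w_r}\ge C^{-1}a\eta_t^2.$$

On it, $\langle x,v_{r+1}\rangle^2\le1/2$, so $\|N^t\|^2\ge\|Y^tx\|^2\ge a/2$. Then $\|L^{t+1}-L^t\|\ge\sqrt{a/2}-C\eta_t$. Since $\sum_t\eta_t^2=\infty$, the claim follows.

Secondly, let $\gamma=0$ and $\eta=\eta_t$. Along a convergent subsequence, $Y^t\to Y_*=L_*+\eta R_*$, and

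$$W_*=Y_*^HY_*=L_*^HL_*+\eta^2R_*^HR_*$$

has rank greater than $r$. For almost every $A$, the matrix $W_*A$ has rank $r$ and $R_*W_*A\ne0$. Its range therefore differs from the row space of $L_*$, so $Y_*P\ne L_*$. For each such $A$, the projector $P$ is continuous in $Y$ at $Y_*$. By Fatou's lemma, for some rational $\epsilon>0$ the conditional probabilities eventually exceed $1/2$ along the subsequence.

Finally, $\|\bar S^{(1)}\|\le cq$ for all $S\in\mathcal D$. If $\sigma_n(\bar X^{(1)})>cq$, the first slice of $L+R=X-S$ has rank $n$. At a critical point, Lemma 1 then forces its two summands to have ranks $r$ and $n-r>0$. ∎

**Constant step sizes.** Although constant step sizes do not give convergence in general, small ones give an averaged stationarity guarantee.

**Corollary 1.** *Let $\gamma=0$ and $\lambda=\mu\in(0,1/2]$. There is $C$, depending only on $X,r,q,c$ and the dimensions, such that for every $T\ge1$,*

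$$\frac1T\sum_{t=1}^T\mathbb E\Big[\|(L^t)^HR^t\|_F^2+\|R^t(L^t)^H\|_F^2+\operatorname{dist}^2\big(R^{t+1},N_{\mathcal D}(S^{t+1})\big)\Big]\le C\Big(\frac1{\lambda T}+\lambda^{2/3}\log\frac1\lambda\Big).$$

**Proof.** Sum (6) with $h=\lambda^{1/3}$, take expectations using (7), and apply (4) and Lemma 3(iii). ∎

## 5. Conclusion

With step sizes proportional to $t^{-\gamma}$ and $3/4<\gamma\le1$, the inexact PAM converges almost surely to a critical point of CTSD for every data tensor, at an unchanged cost per iteration. The exponent $1/2$ is the sharp threshold for the weaker guarantee of vanishing increments and critical cluster points. The inexact t-SVD itself has a worst-case mean squared error ratio of order $\sqrt r$. We have not determined whether the whole sequence converges for every data tensor when $1/2<\gamma\le3/4$.
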